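# The onset of causal influence in nonlinear Langevin networks on a torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal influence is often identified with the unique information that a signal carries about the future of a response. In linear Gaussian models the standard information decompositions make it vanish until an activation time. Auconi, Giansanti and Klipp removed this delay in linear models without feedback, and left the general case open. We determine the short-lag behaviour of causal influence in Langevin networks on a torus, with smooth drift and additive noise on every node, for a one-node response and single-time observations. Nonlinearities, feedback and hidden nodes are allowed.

1. Every nonnegative decomposition that depends only on the source–target marginals gives an influence that vanishes to all orders in the lag. It therefore counts the whole transfer entropy rate as synergy.
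2. A decomposition built on intrinsic information gives an influence whose rate we compute in closed form. For analytic drifts, it grows linearly whenever the influence of any nonnegative decomposition does. We also compute the rate of the intrinsic information flow of James et al.
3. The latter rate is positive exactly when the signal and the future response can generate secret key, hidden from the present response, at a rate of the order of the lag.

For scalar Gaussian observables we give counterparts of the last two results at every lag.

*"The cause and effect must be contiguous in space and time."*

David Hume [1]

## I. Introduction

A force starts to act as soon as it is applied. If a signal $x$ appears in the equation of motion of a response $y$, we expect its influence to build up from the first instant. It is less clear that a measure based on information can behave in this way, because at short lags the response is by far the best predictor of its own future.

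Write $X=x(0)$, $Y=y(0)$ and $Z=y(\tau)$, and measure information in nats. An information decomposition [2] splits the lagged mutual information $I(X;Z)$ into a redundancy $R$, shared with $Y$, and a unique part. The transfer entropy $TE=I(X;Z|Y)$ [3] is then the unique part plus a synergy. It has been proposed that only the unique part should count as a flow of information [2,4].

Many decompositions [2,5,6] depend only on the laws of the two pairs $(X,Z)$ and $(Y,Z)$. Barrett [7] showed that for Gaussian variables with a scalar target these all give $R=\min[I(X;Z),I(Y;Z)]$. Auconi, Giansanti and Klipp [8] pointed out that the influence is then zero until an activation time. They proposed a redundancy that depends on $I(X;Y)$, and obtained an influence that grows linearly in $\tau$. Their formula is designed for linear networks without feedback. It can give a negative synergy and, with feedback, a negative influence.

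This leaves two questions. Is the delay an accident of Gaussian models? Can it be avoided in nonlinear systems with feedback?

A third question comes from James et al. [9]. They propose to measure information flow by the secret key rate $K(\tau)$ between $X$ and $Z$, against an eavesdropper who holds $Y$. As no general formula for $K$ is known, they use its upper bound, the intrinsic information [10]:

$$J(\tau)=I(X;Z\downarrow Y)=\inf_W I(X;Z|W).\tag{1}$$

Here $W$ ranges over all variables generated from $Y$ by a channel. In general the intrinsic information can be much larger than the key rate [11], so one may ask whether $J$ detects the right links.

We address the three questions together. For the second we use the decomposition

$$R=I(X;Y)-I(X;Y\downarrow Z),\qquad C(\tau)=I(X;Z)-R.\tag{2}$$

This is the extraction construction of Rauh et al. [12] applied to the co-information, and we claim no novelty for the definition. Our main formulas are

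$$\frac{C(\tau)}{\tau}\to\mathbb E\Big[T-\big(\sqrt T-\sqrt F\big)_+^2\Big],\qquad \frac{J(\tau)}{\tau}\to\mathbb E\Big[T-\big(\sqrt{T^\dagger}-\sqrt F\big)_+^2\Big]\tag{3}$$

as $\tau\to0$, where $a_+=\max(a,0)$. The functions $T$ and $T^\dagger$ are the local forward and backward transfer entropy rates, and $F$ is a Fisher information times the noise strength.

Section II.A defines the models. They live on a torus, have smooth drift and additive noise on every node, and the response is one node. For these models, Section II.B shows that the delay persists to all orders in $\tau$, Section II.C states Eq. (3), and Section II.D shows that $K$ has a linear onset exactly when $J$ has. Section II.E treats linear networks on $\mathbb R^n$. The proofs are in the appendices.

Decompositions are surveyed in [13], and recent results for multivariate Gaussians are in [14,15]. To our knowledge, the short-lag behaviour of unique and intrinsic information was not known for nonlinear diffusions.

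## II. Results

### A. Nonlinear Langevin networks

We consider the stationary solution of

$$d\xi_i=f_i(\xi)\,dt+\sqrt{2D_i}\,dB_i,\qquad \xi\in(\mathbb R/\mathbb Z)^n,\tag{4}$$

with $f_i\in C^\infty$, constants $D_i>0$ and independent Brownian motions $B_i$. Its stationary density $\rho$ is smooth and positive.

The response is $y=\xi_1$, and we put $D=D_1$. The signal $x$ is any nonempty group of other nodes, and the remaining nodes are hidden. We write $\pi(x,y)$, $\pi(y)$ and $\pi(x|y)$ for the joint, marginal and conditional densities, and define

$$b(x,y)=\mathbb E[f_1(\xi)\mid x,y],\qquad s(x,y)=\partial_y\ln\pi(x|y).$$

For functions of $(x,y)$, let $\bar g$, $\langle g,g'\rangle$ and $\|g\|$ denote the mean, covariance and standard deviation under $\pi(\cdot|y)$. These are functions of $y$, and $\bar s=0$. The quantities in Eq. (3) are

$$T=\frac{\|b\|^2}{4D},\qquad T^\dagger=\frac{\|b-2Ds\|^2}{4D},\qquad F=D\|s\|^2,\tag{5}$$

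and their expectations are taken under $\pi(y)$. When no node is hidden, $T\equiv0$ exactly when $f_1$ does not depend on $x$. The difference

$$\ell=\mathbb E[T-T^\dagger]=\mathbb E[\langle b,s\rangle-F]\tag{6}$$

is the information flow, or learning rate, of stochastic thermodynamics [16–18].

One may also condition on the initial values of further nodes, as is done for common parents in [8]. Theorems 1(a), 2 and 3 then hold for each such value. Their proofs use only the regularity and positivity of the initial density of the remaining nodes.

### B. The activation time

Let $U(\tau)$ be the unique information of Bertschinger et al. [6]:

$$U(\tau)=\inf_Q I_Q(X;Z|Y).$$

The infimum is over laws $Q$ that have the true marginals for $(X,Z)$ and for $(Y,Z)$.

Suppose that a decomposition has nonnegative terms, and that its unique information depends only on these marginals. That unique information takes the same value for every $Q$, and is at most $I_Q(X;Z|Y)$. Hence it lies between $0$ and $U$ [6].

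**Theorem 1.**

*(a) In every network (4), $U(\tau)=O(\tau^k)$ as $\tau\to0$, for every $k$.*

*(b) Let $x$ and $y$ be functions of a stationary finite-state Markov jump process. Suppose that $\pi(x|y)\ge p_*>0$ for all $x,y$, and that $y$ changes at rate at most $\lambda$ in every state. Then $U(\tau)=0$ for $0\le\tau\le p_*/(4\lambda)$.*

The transfer entropy grows as $\tau\,\mathbb E T$, as Theorem 2 confirms. In the networks (4), all these decompositions therefore assign its entire rate to synergy, however strong the coupling is.

The proof constructs a substitute for the signal from $Y$ alone. Its joint law with $Z$ matches the true one to any prescribed order in $\tau$.

### C. Causal influence with a linear onset

The redundancy in Eq. (2) is the supremum of the co-information $I(X;Y)-I(X;Y|W)$ over variables $W$ generated from $Z$. The co-information is symmetric in its three arguments, and is bounded by each pairwise mutual information. Taking $W$ constant, or $W=Z$, we get

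$$0\le R\le\min[I(X;Y),I(X;Z),I(Y;Z)],\qquad 0\le C\le TE.\tag{7}$$

Thus $R$ has the properties sought in [8]. It is symmetric in the sources, it never exceeds their mutual information, and it gives $C=0$ on a Markov chain $X\to Y\to Z$. All four terms of the decomposition are nonnegative, with or without feedback.

**Theorem 2.** *In every network (4), both limits in Eq. (3) hold. Moreover,*

$$TE=\tau\,\mathbb ET+o(\tau),\qquad I(X;Z)-I(X;Y)=\tau\ell+o(\tau).\tag{8}$$

Expansions like (8) are known [16–18], and we rederive them along the way. The difficulty in Eq. (3) is that the infima range over all channels, including non-Gaussian ones that depend on $\tau$.

The local rate of $C$ equals $T$ where $T\le F$, and $2\sqrt{TF}-F$ elsewhere. Consequently, $C$ has a positive slope at zero exactly when $T(y)F(y)>0$ for some $y$.

If the drift is real analytic, so are $\rho$, $T$ and $F$. The condition then says that $\mathbb ET>0$ and that $X$ and $Y$ are dependent.

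Both conditions are necessary for a linear onset in any nonnegative decomposition. Its influence is at most $\min[TE,I(X;Z)]$, and if $X$ and $Y$ are independent then $s=0$ and $I(X;Z)=o(\tau)$ by Eq. (8). So, for analytic drifts, $C$ grows linearly whenever any nonnegative decomposition gives an influence that does.

### D. Influence as secret key

Three parties, Alice, Bob and Eve, hold respectively $X$, $Z$ and $Y$ from many independent copies of the network. Alice and Bob may use private randomness and exchange finitely many public messages, possibly real-valued. The key rate $K(\tau)$ is the largest number of nats per copy on which they can agree, with vanishing error probability and vanishing leakage per copy to Eve [19,20].

We use two standard facts.

* **Upper bound** [10]: $K\le J$.
* **Lower bound** [19,20]: if Alice holds a finite-valued variable $A^*$, Bob holds $B^*$ and Eve holds $E^*$, the rate $H(A^*|E^*)-H(A^*|B^*)$ is achievable.

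The first follows from the chain rule and Fano's inequality. The second follows from Slepian–Wolf coding and privacy amplification. Both hold for continuous observations.

**Theorem 3.** *For a network (4), the following are equivalent:*

*(a) $\liminf_{\tau\to0}K(\tau)/\tau>0$;*

*(b) $\lim_{\tau\to0}J(\tau)/\tau>0$;*

*(c) $\langle b,s\rangle>-\|b\|\,\|s\|$ at some $y$.*

*If they hold, $K(\tau)$ is of exact order $\tau$. Otherwise $K(\tau)=o(\tau)$.*

Condition (c) fails in a very specific situation. At every $y$, either $s(\cdot,y)$ vanishes, or

$$b(x,y)-\bar b(y)=-c(y)\,\partial_y\ln\pi(x|y)\qquad\text{with }c(y)\ge0.$$

The signal then pushes the response exactly down the gradient of their pointwise mutual information.

The standard lower bound, applied to fine quantizations of $X$, gives $K\ge\tau\ell+o(\tau)$. It says nothing when $\ell\le0$, and Theorem 3 covers this case too.

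**Corollary.** *In a stationary network (4), suppose that $x$ and $y$ are dependent. Then $K(\tau)$ is of exact order $\tau$ if the drift of $x$ depends only on $x$. The same holds under detailed balance, although there $\ell=0$.*

*Proof.* Dependence gives $\mathbb EF>0$. By Eq. (6), condition (c) therefore follows from $\ell\ge0$.

Under detailed balance $f_1=D\partial_y\ln\rho$. Hence $b-\bar b=Ds$ and $\ell=0$.

For an autonomous signal, apply the generator to $\ln[\pi(x,y)/(\pi(x)\pi(y))]$ and take the stationary mean, which is zero. The derivatives in $y$ contribute $\ell$. Those in $x$ contribute $-\sum_iD_i\,\mathbb E[(\partial_i\ln\pi(y|x))^2]$, summed over the signal nodes. Thus $\ell\ge0$. ∎

### E. Linear networks with feedback

Stationary linear networks on $\mathbb R^n$ are Gaussian, and can be treated at every lag.

**Theorem 4.** *Let $X,Y,Z$ be scalar, jointly Gaussian and nondegenerate. Put $r=\operatorname{corr}(X,Y)$, $p=\operatorname{corr}(X,Z)$ and $q=\operatorname{corr}(Y,Z)$. Then*

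$$R=\max_{0\le\lambda\le1}\frac12\ln\frac{1-r_\lambda^2}{1-r^2},\qquad r_\lambda=\frac{r-\lambda pq}{\sqrt{(1-\lambda p^2)(1-\lambda q^2)}}.\tag{9}$$

*Furthermore,*

$$C>0\iff p(p-rq)\ne0,\qquad K>0\iff J>0\iff p(p-rq)>0.$$

Thus $C$ vanishes only when the lagged mutual information or the transfer entropy vanishes, as it must in any nonnegative decomposition.

The basic model of [8] is $\dot y=\alpha x-\beta y$, with an Ornstein–Uhlenbeck signal. Take $\alpha>0$. Then $r>0$, $p-r$ is positive of order $\tau$, and $q=1-O(\tau^2)$. For small $\tau$ we have $pq>r$, so Eq. (9) gives $R=I(X;Y)$. The redundancy of [8] equals $I(X;Y)-O(\tau^3)$, because $\operatorname{Var}(Z|X,Y)=O(\tau^3)$. The two measures of influence therefore agree up to $O(\tau^3)$ in that model.

Now take a stable two-node linear network with independent noise on both nodes and $r\ne0$. Let $\alpha$ and $\alpha'$ be the nonzero coefficients of the links $x\to y$ and $y\to x$. Then

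$$\operatorname{Cov}(X,Z|Y)=\tau\alpha\operatorname{Var}(X|Y)+O(\tau^2).$$

At short lags, $C$ is therefore positive for both links. The link $x\to y$ carries secret key exactly when $\alpha r>0$.

In a negative feedback loop $\alpha\alpha'<0$, so exactly one link carries key at short lags. For the other, $K$ and $J$ vanish on a whole interval of lags.

## III. Discussion

The delay noticed in [8] is not caused by linearity or Gaussianity. In the networks (4), every nonnegative decomposition based on source–target marginals has it to all orders. In the finite-state systems of Theorem 1(b) it is exact. A linear onset requires the redundancy to use more than those marginals, which confirms the intuition of [8].

Feedback does not prevent a measure with a linear onset. Equation (2) gives one that stays nonnegative, and its rate is determined by $T$ and $F$ alone.

The cryptographic measure answers a narrower question. At first order, the intrinsic flow correctly decides whether secret key can be produced. But a real mechanical link may produce none, as negative feedback shows.

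Several questions remain open. We have found the order of $K(\tau)$ when it is linear, but not its coefficient. We do not claim that $U$ vanishes on an interval for nonlinear diffusions. Nonlinear networks on unbounded spaces, signal-dependent noise, vector responses and entire histories are not treated.

## Appendix A: MARGINAL DECOMPOSITIONS GIVE NO INFLUENCE AT SHORT LAGS

Let $w(t)\in\mathbb R^n$ be the unwrapped increment of the process started at $\xi$. By Girsanov's theorem, its law has density

$$\mathcal M_\tau(\xi)=\exp\sum_i\left(\int_0^\tau\frac{f_i(\xi+w)}{2D_i}\,dw_i-\int_0^\tau\frac{f_i(\xi+w)^2}{4D_i}\,dt\right)\tag{A1}$$

relative to the law under which $w_i=\sqrt{2D_i}B_i$.

Each $\xi$-derivative of $\mathcal M_\tau$ is $\mathcal M_\tau$ times a polynomial in integrals with bounded integrands. Hence the function $\xi\mapsto\mathbb E_\xi\psi(w_1(\tau))$ is bounded in every $C^N$ norm, uniformly over $|\psi|\le1$ and $\tau\le1$.

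**Proof of Theorem 1(a).** Let $p_\tau(x,z)$ be the density of $(X,Z)$. For smooth $g(x,y)$, let $M_\tau g(x,z)$ be the density in $z$ of the signed measure $\mathbb E[g(x,Y);Z\in dz]$, with $x$ a parameter. We first establish the asymptotic expansions

$$p_\tau\sim\sum_j\tau^jp_j,\qquad M_\tau g\sim\sum_j\tau^jM_jg\tag{A2}$$

in the supremum norm. Here the $p_j$ are smooth, with $p_0=\pi(x,z)$. The $M_j$ are differential operators in the second variable, with smooth coefficients independent of $x$, and $M_0g=\pi(z)g$.

For smooth $G$ on the circle, iterating Dynkin's formula gives

$$\mathbb E_\xi G(y(\tau))=\sum_{j\le k}\tau^j\sum_{i\le2j}c_{ji}(\xi)G^{(i)}(y)+O\big(\tau^{k+1}\|G\|_{C^{2k+2}}\big),$$

with smooth $c_{ji}$. Integrating against the initial density, and by parts in $y$, identifies $p_j$ and $M_j$. It also bounds the Fourier coefficient at frequency $m=(m_x,m_z)$ of either remainder after order $k$ by $O(\tau^{k+1}(1+|m|)^{2k+2})$.

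On the other hand,

$$\hat p_\tau(m)=\int e^{-im_x\cdot x-im_zy}\,\rho(\xi)\,\mathbb E_\xi\big[e^{-im_zw_1(\tau)}\big]\,d\xi .$$

By the uniform $C^N$ bound and integration by parts, this is $O((1+|m|)^{-N})$ for every $N$, uniformly in $\tau\le1$. The same argument applies to $M_\tau g$, so the remainders obey this bound as well.

Take the geometric mean of the two bounds and sum over $m$, with $N$ large. The remainders are then $O(\tau^{(k+1)/2})$ in the supremum norm. Since $k$ is arbitrary, (A2) follows.

Now define smooth functions $g_j$ recursively by

$$\sum_{i=0}^jM_ig_{j-i}=p_j .$$

This is possible because $\pi(z)>0$, and it gives $g_0=\pi(x|y)$.

The density of $Z$ is $\pi_\tau(z)=\int p_\tau\,dx=M_\tau1$, so $\int p_j\,dx=M_j1$. Integrating the recursion over $x$ shows by induction that $\int g_j\,dx=0$ for $j\ge1$.

For small $\tau$, the function $g^\tau=\sum_{j\le k}\tau^jg_j$ is therefore a probability density in $x$, bounded away from zero. By (A2), it satisfies $p_\tau-M_\tau g^\tau=O(\tau^{k+1})$ uniformly.

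Keep the true law of $(Y,Z)$ and set

$$Q(x|y,z)=g^\tau(x,y)+\frac{(p_\tau-M_\tau g^\tau)(x,z)}{\pi_\tau(z)} .$$

This is positive for small $\tau$, integrates to one, and gives $(X,Z)$ the density $p_\tau$. Bounding relative entropy by the $\chi^2$ divergence, we find

$$U\le I_Q(X;Z|Y)\le\mathbb E\,\mathrm{KL}\big(Q(\cdot|Y,Z)\,\|\,g^\tau(\cdot,Y)\big)=O(\tau^{2k+2}).\qquad∎$$

**Proof of Theorem 1(b).** Stationarity gives

$$P(Z=z,Y\ne z)=P(Y=z,Z\ne z)\le\lambda\tau\,\pi(z).$$

The matrix $L(z,y)=P(Y=y|Z=z)$ is thus within $2\lambda\tau\le1/2$ of the identity in the maximum row-sum norm. Its inverse has norm at most $2$.

Put $\Delta(z,x)=P(X=x|Z=z)-\sum_yL(z,y)\pi(x|y)$. Then

$$\pi(z)\Delta(z,x)=\mathbb E\big[(1_{X=x}-\pi(x|Y))(1_{Z=z}-1_{Y=z})\big],$$

so $|\Delta|\le2\lambda\tau$. Also $\sum_x\Delta(z,x)=0$.

It follows that $g(x|y)=\pi(x|y)+(L^{-1}\Delta)(y,x)$ sums to one over $x$, and is at least $p_*-4\lambda\tau\ge0$. The law $Q=g(x|y)P(y,z)$ has the required marginals, and $I_Q(X;Z|Y)=0$. ∎

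## Appendix B: THE INTRINSIC INFORMATION OF A SMALL DIFFUSIVE STEP

We write $\mathcal O(\tau)$ for a function whose $L^k$ norm, under the stated reference law, is $O(\tau)$ for every finite $k$. Conditional expectations preserve this property.

Let $\pi(x,y)$ be a smooth positive density, let $b$ be smooth and let $D>0$. Call a family of triples $(X,Y,Z)$ *diffusive with data* $(\pi,D,b)$ if $Z=Y+\sqrt\tau\,\zeta$ modulo $1$, and $(X,Y,\zeta)$ has density

$$1+\sqrt\tau\,\frac{b(x,y)\,\zeta}{2D}+\mathcal O(\tau)\tag{B1}$$

relative to $P^0=\pi\otimes\mathcal N(0,2D)$. The functions $s,T,T^\dagger,F$ are defined from the data as before. Put $s_0=\partial_y\ln\pi(x,y)$, which differs from $s$ by a function of $y$.

**Lemma 1.** *The triple of a network (4) is diffusive. For any diffusive triple:*

*(i) $(X,Z,Y)$ is diffusive with data $(\pi,D,2Ds_0-b)$.*

*(ii) If $N\sim\mathcal N(0,2c)$ is independent, then $(X,Y+\sqrt\tau N,Z)$ is diffusive with data $(\pi,D+c,b+2cs_0)$.*

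*Proof.* From (A1),

$$\mathcal M_\tau-1-\sum_i\frac{f_i(\xi)w_i(\tau)}{2D_i}=\sum_i\int_0^\tau\frac{\mathcal M_tf_i(\xi+w)-f_i(\xi)}{2D_i}\,dw_i .$$

The integrands are $O(\sqrt t)$ in every $L^k$, so the right side is $\mathcal O(\tau)$ by the Burkholder–Davis–Gundy inequality. Conditioning on $X$, $Y$ and $\zeta=w_1(\tau)/\sqrt\tau$ gives (B1).

Next, let $N$ be an independent centred Gaussian, and let $V=Y+\sqrt\tau\,\nu$, where $\nu$ is a linear function of $(\zeta,N)$. The shift from $Y$ to $V$ preserves Lebesgue measure, and $\pi$ is bounded above and below. By Taylor's formula, $(X,V,\zeta,N)$ has density

$$1+\sqrt\tau\left(\frac{b\,\zeta}{2D}-\nu s_0\right)+\mathcal O(\tau)\tag{B2}$$

relative to the product of $\pi$ and the Gaussian laws. Here $b$ and $s_0$ are evaluated at $(X,V)$.

For (i), take $\nu=\zeta$ and use $-\zeta$ as the new increment. For (ii), take $\nu=N$ and condition on the new increment $\zeta'=\zeta-N$. Under the reference law, $\zeta$ and $-N$ have conditional means $D\zeta'/(D+c)$ and $c\zeta'/(D+c)$. ∎

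Define $\iota=T-(\sqrt{T^\dagger}-\sqrt F)_+^2$ and $b^\dagger=b-2Ds$. The function $\iota$ has two variational forms:

$$\iota=\inf_{c\ge0}\frac{\|b+2cs\|^2}{4(D+c)}=T-T^\dagger+\max_{0\le\gamma\le\|s\|}\big(\gamma\|b^\dagger\|-D\gamma^2\big).\tag{B3}$$

For the first, put $u=D+c$ and write the fraction as

$$\langle b^\dagger,s\rangle+\|b^\dagger\|\|s\|+\left(\frac{\|b^\dagger\|}{2\sqrt u}-\sqrt u\,\|s\|\right)^2 .$$

At $u=D$ this equals $T$. The bracket starts at $\sqrt{T^\dagger}-\sqrt F$, and is nonincreasing in $u$ with a limit in $[-\infty,0]$. For the second form, note that $\gamma\|b^\dagger\|-D\gamma^2=T^\dagger-(\sqrt{T^\dagger}-\sqrt D\gamma)^2$.

**Lemma 2.** *For a diffusive triple,*

$$I(X;Z|Y)=\tau\!\int T\,\pi(y)\,dy+o(\tau),\qquad I(X;Z\downarrow Y)=\tau\!\int\iota\,\pi(y)\,dy+o(\tau).$$

*Proof.* **Conditional information.** Under $P^0$, $\zeta$ is independent of $(X,Y)$. Therefore

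$$I(X;\zeta|Y)=\mathrm{KL}_{XY\zeta}-\mathrm{KL}_{Y\zeta}-\mathrm{KL}_{XY}+\mathrm{KL}_Y,$$

where each term compares a marginal of the true law with that of $P^0$.

For all $m\ge0$ we have $m\ln m-(m-1)=\frac12(m-1)^2+O(|m-1|^3)$. By (B1), the first two terms are $\tau\mathbb E^0b^2/(4D)$ and $\tau\mathbb E^0\bar b^2/(4D)$, up to $O(\tau^{3/2})$. The last two are $O(\tau^2)$.

The pair $(Y,Z)$ determines $\zeta$ once the integer nearest to $\sqrt\tau\zeta$ is known. That integer has absolute value at most $(2\sqrt\tau|\zeta|)^4$, so its entropy is $O(\tau^2\ln(1/\tau))$. This proves the first formula.

**Upper bound.** Choose constants $c_1,\dots,c_m\ge0$, and smooth positive functions $\chi_j(y)$ that sum to one. Draw $j$ with probability $\chi_j(Y)$, and put $W=(j,Y+\sqrt\tau N_j)$ with $N_j\sim\mathcal N(0,2c_j)$.

Given $j$, the original triple is diffusive, with density proportional to $\chi_j\pi$ and with the same $b$ and $s$. Lemma 1(ii) and the first formula give

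$$\frac{I(X;Z|W)}\tau\to\sum_j\int\chi_j\,\frac{\|b+2c_js\|^2}{4(D+c_j)}\,\pi(y)\,dy.$$

By (B3) and dominated convergence, the right side can be made arbitrarily close to $\int\iota\,\pi(y)\,dy$.

**Lower bound.** Let $W$ be generated from $Y$ by any channel, which may depend on $\tau$. We may assume $I(X;Z|W)\le I(X;Z|Y)=O(\tau)$. All estimates below are uniform over such $W$.

Let $p_W$ and $p_Y$ be the true conditional densities of $X$ given $W$ and given $Y$. Set

$$\delta=\int|p_W(x)-\pi(x|Y)|\,dx,\qquad \delta_0=\int|p_Y(x)-\pi(x|Y)|\,dx.$$

We have $\mathbb E\,\mathrm{KL}(p_Y\|\pi(\cdot|Y))\le\mathrm{KL}_{XY}=O(\tau^2)$. By Pinsker's inequality, $\mathbb E\delta_0^2=O(\tau^2)$.

Fix smooth functions $\phi(x,y)$ and $\omega(x,y)$ with $\bar\phi=\bar\omega=0$ and $\|\phi\|,\|\omega\|\le1$. For small $\varepsilon>0$, define

$$k(y)=-\int\phi(x,y)\,p_W(x)\,dx,\qquad h(y)=\varepsilon\tanh\big(k(y)/\varepsilon\big),$$

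$$q_W(x|y)=\pi(x|y)\,[1+h(y)\,\omega(x,y)].$$

This is a positive probability density in $x$. Each $y$-derivative of $\psi=\ln q_W$ is bounded independently of $W$ and $\tau$. At $y=Y$,

$$|h|\le\varepsilon,\qquad |h|\le|k|=O(\delta),\qquad hk\ge h^2,\qquad h'=\gamma+O_\varepsilon(\delta),\tag{B4}$$

where $\gamma=\langle\phi,s\rangle$. The last relation uses $\overline{\partial_y\phi}=-\langle\phi,s\rangle$, which follows by differentiating $\bar\phi=0$. Constants depend on $\varepsilon$ only where indicated.

Gibbs' inequality gives $I(X;Z|W)\ge A_1+A_2$, where

$$A_1=\mathbb E\ln\frac{q_W(X|Y)}{p_W(X)},\qquad A_2=\mathbb E\big[\psi(X,Z)-\psi(X,Y)\big].$$

Since $X$ and $W$ are independent given $Y$,

$$A_1=\mathbb E\,\mathrm{KL}(p_Y\|p_W)+\mathbb E\ln(1+h\omega)-O(\tau^2).\tag{B5}$$

Taylor's formula and (B1) give

$$A_2=\tau\,\mathbb E\int\big(b\,\partial_y\psi+D\,\partial_y^2\psi\big)(x,Y)\,\pi(x|Y)\,dx+O_\varepsilon(\tau^{3/2}).\tag{B6}$$

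First use these relations with $\omega=0$. They show that $\mathbb E\,\mathrm{KL}(p_Y\|p_W)\le I(X;Z|W)+O(\tau)$. By Pinsker's inequality,

$$\mathbb E\delta^2=O(\tau).\tag{B7}$$

Now return to general $\omega$. The Donsker–Varadhan inequality with test function $h\phi$, together with $\ln u\le u-1$, gives

$$\mathrm{KL}(p_Y\|p_W)\ge h\!\int\phi\,p_Y-\int(e^{h\phi}-1)\,p_W\ge hk-\tfrac12h^2-O(h^2\delta+|h|\delta_0).$$

Similarly,

$$\int\ln(1+h\omega)\,p_Y\ge-\tfrac12h^2-O(|h|^3+|h|\delta_0).$$

By (B4), the sum of these two lower bounds is at least $-O(\varepsilon\delta^2+\delta\delta_0)$. With (B5) and (B7), we obtain

$$A_1\ge-O(\varepsilon\tau)-O(\tau^{3/2}).$$

For $A_2$, at $y=Y$ and up to $O_\varepsilon(\delta)$,

$$\partial_y\psi=s+\gamma\omega,\qquad \partial_y^2\psi=\partial_ys+h''\omega+2\gamma\,\partial_y\omega-\gamma^2\omega^2 .$$

We have $\bar\omega=0$, $\overline{\partial_ys}=-\|s\|^2$ and $\overline{\partial_y\omega}=-\langle\omega,s\rangle$. The inner integral in (B6) is therefore $\Gamma(Y)+O_\varepsilon(\delta)$, with

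$$\Gamma=T-T^\dagger+\gamma\langle b^\dagger,\omega\rangle-D\gamma^2\|\omega\|^2 .$$

By (B7), $\mathbb E\delta=O(\sqrt\tau)$. Letting $\tau\to0$ and then $\varepsilon\to0$, we get

$$\liminf_{\tau\to0}\frac{I(X;Z\downarrow Y)}\tau\ge\int\Gamma\,\pi(y)\,dy.$$

Finally, for $\eta>0$ and smooth $a(y)\in[0,1]$, take

$$\omega=\frac{b^\dagger-\overline{b^\dagger}}{\sqrt{\|b^\dagger\|^2+\eta}},\qquad \phi=\frac{a(y)\,s}{\sqrt{\|s\|^2+\eta}} .$$

Let $\eta\to0$. Then let $a\|s\|$ converge almost everywhere to the maximizer in (B3). Dominated convergence gives the lower bound $\int\iota\,\pi(y)\,dy$. ∎

**Proof of Theorem 2.** Lemma 2 gives the formulas for $TE$ and $J$.

By Lemma 1(i), it also applies to $(X,Z,Y)$. This exchanges $T$ and $T^\dagger$ and leaves $F$ unchanged. Hence

$$\frac{I(X;Y|Z)}{\tau}\to\mathbb ET^\dagger,\qquad \frac{I(X;Y\downarrow Z)}\tau\to\mathbb E\big[T^\dagger-(\sqrt T-\sqrt F)_+^2\big].$$

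The chain rule gives $I(X;Z)-I(X;Y)=I(X;Z|Y)-I(X;Y|Z)$, which proves Eq. (8). Adding $I(X;Y\downarrow Z)$ gives the formula for $C$. ∎

## Appendix C: A POSITIVE INTRINSIC RATE RESULTS IN A POSITIVE KEY RATE

The next lemma is a Gaussian form of advantage distillation. Its comparison of error exponents follows [10,19,21].

**Lemma 3.** *Let $\sigma$ be a uniform random sign. Given $\sigma$, let $(B,E)$ be Gaussian, with mean $t\sigma\mu$ for a fixed $\mu\in\mathbb R^2$ and with a fixed nondegenerate covariance. Write the log-likelihood ratio for $\sigma$ as $2t\theta B$ when only $B$ is observed, and as $2t(\theta'B+\theta''E)$ when both are observed.*

*If $\theta\theta'>0$, then for every large $t$ there is an event $\mathcal A$, determined by $B$, such that*

$$H(\sigma1_{\mathcal A}\mid E,1_{\mathcal A})-H(\sigma1_{\mathcal A}\mid\operatorname{sgn}(B)1_{\mathcal A})>0.\tag{C1}$$

*Proof.* Changing the sign of $B$ if necessary, assume $\theta,\theta'>0$. Write $E=aB+t\sigma d+N'$, where $N'\sim\mathcal N(0,v)$ is independent of $(\sigma,B)$. Then $\theta'=\theta-ad/v$.

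There is $m>0$ such that

$$(am+d)^2<4v\theta m,\tag{C2}$$

or equivalently $(am-d)^2<4v\theta'm$. If $ad\ne0$, take $m=|d/a|$. If $a=0$, take $m$ large, and if $d=0$, take $m$ small.

Let $\mathcal A=\{tm\le|B|\le tm+1\}$. Given $\mathcal A$, the probability that $\operatorname{sgn}B\ne\sigma$ is at most $e^{-2\theta mt^2}$. Hence

$$H(\sigma\mid\operatorname{sgn}B,\mathcal A)=O(t^2e^{-2\theta mt^2}).$$

To bound the other entropy from below, also reveal $\sigma B$. By symmetry, this variable is independent of $\sigma$. When $\sigma B>0$, we have $E=\sigma(a|B|+td)+N'$. A binary conditional entropy is at least the optimal error probability, so the Gaussian tail gives

$$H(\sigma\mid E,\mathcal A)\ge\exp\left(-\frac{(am+d)^2t^2}{2v}-O(t)\right).$$

By (C2), this exceeds the previous entropy for large $t$. Multiplying the difference by $P(\mathcal A)>0$ gives (C1). ∎

**Proof of Theorem 3.** Since $K\le J$, (a) implies (b). If (c) fails, the first form in (B3) shows that $\iota\equiv0$, so $K\le J=o(\tau)$. Thus (b) implies (c). As $K\le J=O(\tau)$ always, it remains to show that (c) implies (a).

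The protocol turns about $1/\tau$ copies of the network into one copy of the Gaussian experiment of Lemma 3.

**Step 1: one copy.** Suppose that (c) holds at $y_0$. Then $\|b\|$ and $\|s\|$ are nonzero there. For a small constant $\epsilon>0$, the smooth function

$$g(x,y)=\epsilon\left(\frac{s(x,y)}{\|s\|(y_0)}+\frac{b(x,y)-\bar b(y)}{\|b\|(y_0)}\right)$$

satisfies $|g|\le1$ and $\bar g=0$. By (c), both $\langle g,s\rangle$ and $\langle g,b\rangle$ are positive at $y_0$.

Bob draws $N\sim\mathcal N(0,1)$ and announces $V=Z-\sqrt\tau N$ modulo $1$. Alice draws a sign $A$ with $P(A=\pm1\mid X,V)=(1\pm g(X,V))/2$. They keep the copy only if $V$ lies in a fixed interval $\mathcal I$ around $y_0$.

We give Eve the variable $\eta=N-\zeta$. This can only help her, since $Y=V+\sqrt\tau\eta$.

Apply (B2) with $\nu=-\eta$, and integrate over $x$. Given $V\in\mathcal I$, the law $P_\tau$ of $(V,A,N,\eta)$ has density

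$$1+\sqrt\tau\,(\Lambda_0+A\Lambda_1)+\mathcal O(\tau).$$

Under the reference law, $V\sim\pi(\cdot\mid\mathcal I)$, $A$ is uniform, $N$ and $\zeta$ have their centred Gaussian laws, and these four variables are independent. The functions $\Lambda_0$ and $\Lambda_1$ are linear in $(N,\eta)$, with coefficients smooth in $V$. In particular,

$$\Lambda_1=\frac{\langle g,b\rangle}{2D}(N-\eta)+\langle g,s\rangle\,\eta .\tag{C3}$$

**Step 2: a Gaussian comparison.** Freeze the coefficients of $\Lambda_0$ and $\Lambda_1$ at $y_0$. Define $Q_\tau$ by tilting the reference law of $(N,\eta)$ by $\exp[\sqrt\tau(\Lambda_0+A\Lambda_1)]$, normalized for each $(V,A)$. Under $Q_\tau$, given $(V,A)$, the pair $(N,\eta)$ is Gaussian with unchanged covariance and with mean $\sqrt\tau(\mu_0+A\mu)$, for fixed vectors $\mu_0$ and $\mu$.

The densities of $P_\tau$ and $Q_\tau$ differ in $L^4$ by $O(\sqrt\tau\,|\mathcal I|)+O_{\mathcal I}(\tau)$. The reciprocal of the density of $Q_\tau$ is bounded in $L^2$. Hence their $\chi^2$ divergence, and so their squared Hellinger distance, is

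$$O(\tau|\mathcal I|^2)+O_{\mathcal I}(\tau^2).$$

Squared Hellinger distance is subadditive over products. For fixed $t$ and $L=\lceil t^2/\tau\rceil$, it follows that

$$\limsup_{\tau\to0}\|P_\tau^{\otimes L}-Q_\tau^{\otimes L}\|_{TV}=O(t|\mathcal I|).\tag{C4}$$

**Step 3: one block.** For a block of $L$ retained copies, Alice draws a uniform sign $\sigma$ and announces the signs $\sigma_i=\sigma A_i$. Define

$$(B,E)=\frac1{\sqrt L}\sum_{i=1}^L\sigma_i\big((N_i,\eta_i)-\sqrt\tau\mu_0\big).$$

Bob can compute $B$.

Under $Q_\tau^{\otimes L}$, the triple $(\sigma,B,E)$ is the experiment of Lemma 3, with parameter $\sqrt{L\tau}\to t$. By (C3), evaluated at $y_0$,

$$\theta=\operatorname{Cov}(N,\Lambda_1)=\langle g,s\rangle>0,\qquad \theta'=\frac{\langle g,b\rangle}{2D}>0.$$

The rest of Eve's data consists of the $V_i$, the $\sigma_i$, and the deviations of the summands of $E$ from their average. Under $Q_\tau^{\otimes L}$, these are jointly independent of $(\sigma,B,E)$.

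Fix $t$ and $\mathcal A$ as in Lemma 3, and call the left side of (C1) $\kappa>0$. These choices do not depend on $\mathcal I$ or $\tau$. Bob announces $1_{\mathcal A}$. Alice keeps $\sigma1_{\mathcal A}$, and Bob keeps $\operatorname{sgn}(B)1_{\mathcal A}$.

Under $Q_\tau^{\otimes L}$, the entropy of Alice's variable given all of Eve's data, minus its entropy given Bob's variable, tends to $\kappa$.

**Step 4: the true law.** The conditional entropy of a three-valued variable is uniformly continuous in total variation, whatever the conditioning variable is [22]. By (C4), we can fix $\mathcal I$ so small that, under the true law, the entropy difference is at least $\kappa/2$ for all small $\tau$.

The blocks are independent, and each uses on average $L/P(V\in\mathcal I)$ copies. The lower bound of Section II.D now gives

$$\liminf_{\tau\to0}\frac{K(\tau)}\tau\ge\frac{\kappa}{2t^2}\int_{\mathcal I}\pi(y)\,dy>0.\qquad∎$$

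## Appendix D: THE GAUSSIAN CASE AT EVERY LAG

**Proof of Theorem 4.** Standardize the variables. Put $W_\lambda=\sqrt\lambda Z+\sqrt{1-\lambda}\,N$, with $N$ an independent standard Gaussian. We first show that these channels attain $I(X;Y\downarrow Z)$.

Let $G=\mathbb E[Z|X,Y]$. If $G=0$, then $Z$ is independent of $(X,Y)$, and all channels give the same value.

Otherwise write $X=aG+X'$ and $Y=a'G+Y'$, with $(X',Y')$ independent of $(G,Z)$. For $W$ generated from $Z$, the differential entropy $h(X,Y|W)$ equals $h(G|W)$ plus a constant. The conditional entropy power inequality [23] gives

$$e^{2h(X|W)}\ge a^2e^{2h(G|W)}+2\pi e\operatorname{Var}X',$$

and likewise for $Y$. Both are equalities for $W=W_\lambda$.

Every possible value of $h(G|W)$ lies in $[h(G|Z),h(G)]$, and is attained by some $W_\lambda$. For that $\lambda$, we have $I(X;Y|W)\ge I(X;Y|W_\lambda)$. The correlation of $X$ and $Y$ given $W_\lambda$ is $r_\lambda$, which proves Eq. (9).

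By the chain rule,

$$C=\min_{0\le\lambda\le1}\big[I(X;Z|W_\lambda)+I(X;W_\lambda|Y)\big].$$

If $p\ne0$, the first term vanishes only at $\lambda=1$. There the second term vanishes only if $p=rq$. Conversely, $C=0$ when $p=0$ or $p=rq$, by Eq. (7).

Next suppose that $p(p-rq)\le0$. Then $p=\lambda rq$ for some $\lambda\in[0,1]$. Given $\sqrt\lambda Y+\sqrt{1-\lambda}\,N$, the variables $X$ and $Z$ are independent, so $K=J=0$.

Finally suppose that $p(p-rq)>0$. Alice announces $t=|X|$. Given $t$, the triple $(\operatorname{sgn}X,Z,Y)$ is the experiment of Lemma 3, where $\theta$ has the sign of $p$ and $\theta'$ has the sign of $p-rq$. Keeping only the copies with large $t$ and averaging (C1) gives $J\ge K>0$. ∎
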